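# The Bias of the Friedman–Rafsky Estimator in the Plane Is Governed by Critical Percolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Friedman–Rafsky (FR) statistic counts the edges of a minimal spanning tree that join differently labeled points. It estimates the Henze–Penrose (HP) divergence, and through it bounds on the Bayes error. We determine its worst-case bias for smooth densities in the plane, up to a factor $N^{o(1)}$. The bias is $N^{-1/2}/L_N$, where $L_N$ solves $L^3\alpha(L)\asymp\sqrt N$ and $\alpha$ is the four-arm probability of critical disc percolation. It therefore lies between $N^{-1+c}$ and $N^{-3/4+o(1)}$, and no amount of smoothness brings it down to the order $1/N$ of nearest neighbor methods. The lower bound is attained by linear densities. Finding the bias exponent is equivalent to finding the four-arm exponent, whose conjectured value $5/4$ gives the rate $N^{-11/14}$.

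## I. Introduction

Consider two classes with priors $p$ and $q=1-p$ and densities $f_0,f_1$. Their Bayes error $\epsilon=\int\min\{pf_0,qf_1\}$ is hard to estimate directly. It satisfies $\epsilon\le 2pqA_p\le2\epsilon$, where
$$A_p=\int\frac{f_0f_1}{pf_0+qf_1},$$
and $D_p=1-A_p$ is the HP-divergence. This quantity can be estimated with no tuning parameter. One builds the minimal spanning tree (MST) of $N$ labeled points and counts the edges whose endpoints have different labels [1]. Divided by $N$, the count converges to $2pqA_p$ [2], [3].

Yasaei Sekeh, Noshad, Moon and Hero [4] raised the question of how fast it converges. For a Hölder class with exponent $\eta\le1$ in dimension $d$, they gave a variance bound $O(1/N)$ and a bias bound $O(N^{-\eta^2/(d(\eta+1))})$. In the plane the latter is at best $N^{-1/4}$. Their Gaussian simulations converged faster, and they suggested that more smoothness should give a better rate.

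There is a natural guess for that rate. The error of the nearest neighbor classifier has the same limit, and under regularity conditions it has an expansion in powers of $N^{-1/d}$ that starts at $N^{-2/d}$ [5]. Ensemble estimators of divergence are built on expansions of this kind [6].

We find the rate for $d=2$, and the guess is wrong. Our first contribution is an upper bound on the bias, valid for all smooth pairs of densities, in terms of the four-arm probability of critical percolation. Our second is a matching lower bound. It holds for every non-constant smooth pooled density, provided the conditional variance of the label is a monotone function of that density.

The cause is a long-range effect. The mean degree of the MST is two, but a density gradient moves degree from sparse regions to dense ones. The transfer takes place over distances much larger than the spacing of the points, and near-critical percolation sets its size.

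### A. Related work

The limiting degree distribution of the MST does not depend on the density [7], and the limiting mean degree of two underlies the consistency proof in [2]. We study the leading correction to this fact. Bhattacharya [8] carried out a second-order analysis of the two-sample test based on nearest neighbors. It relies on exponential stabilization, which the MST lacks. We know of no earlier matching bounds on the bias of the FR statistic for smooth densities in any dimension $d\ge2$.

Several ideas in our proofs have antecedents.

- Kesten and Lee [9] analyzed the MST by inserting points one at a time. Chatterjee and Sen [10] bounded the effect of a local change by the probability of two long clusters.
- Lemma 3 is a version, for varying densities and up to the boundary, of the crossing estimates of Aizenman, Burchard, Newman and Wilson [11].
- Garban, Pete and Schramm [12] described the lattice MST through near-critical percolation. Lemma 5 is a weak continuum form of their stability estimate [13], which goes back to Kesten [14].
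- The edge used in our lower bound is an outlet in the sense of invasion percolation [15].
- The length $L_N$ is the width of the front in gradient percolation [16].

### B. Organization

Section II gives the setting, the percolation results that we use, the main theorems and a sketch of the argument. Section III contains examples and consequences, and Section IV concludes. The proofs are in the Appendices.

We write $c,C$ for positive constants that may change between occurrences, and $\Lambda_t=[-t,t]^2$.

## II. The Henze–Penrose Divergence Measure

### A. The multivariate runs statistic

Let $Q=[0,1]^2$. We observe $N$ independent pairs $(X_i,S_i)$, where $P(S_i=0)=p\in(0,1)$ and $X_i$ has density $f_j$ on $Q$ given $S_i=j$. Put
$$f=pf_0+qf_1,\qquad \pi=pf_0/f,\qquad h=\pi(1-\pi).$$
The FR statistic $\mathfrak R_N$ is the number of edges of the Euclidean MST of $X_1,\dots,X_N$ that join the two classes. Its bias is
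$$b_N=\frac{\mathbb E\,\mathfrak R_N}{N}-2pqA_p .$$
If $m,n$ are the observed class sizes, the usual divergence estimate is $\widehat D_N=1-N\mathfrak R_N/(2mn)$, with $\widehat D_N=1$ if $mn=0$. By Lemma 1 its bias is $-b_N/(2pq)+O(1/N)$, so our results apply to it too.

**Definition 1.** For $K>1$, let $\mathcal F(K)$ be the set of pairs of $C^3$ densities on $Q$ that are at least $1/K$ and whose partial derivatives of orders $0$ to $3$ are bounded by $K$.

Such densities lie in a strong Hölder class of [4] with $\eta=1$.

### B. Critical disc percolation

Center a unit disc at each point of a planar Poisson process of intensity $\lambda$. The union of the discs is the *occupied* set, and its complement is the *vacant* set. Let $\lambda_c$ be the critical intensity.

Let $\alpha(s,t)$ be the probability, at $\lambda_c$, that $\Lambda_t\setminus\Lambda_s$ is crossed by four paths that are alternately occupied and vacant. Put
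$$\alpha(t)=\alpha(1,t),\qquad \omega(t)=\frac1{t^2\alpha(t)} .$$
We use three known results.

**(P1)** There is $\kappa>0$ such that, for $1\le s\le t$,
$$\alpha(s,t)\asymp\alpha(t)/\alpha(s),\qquad \alpha(s,t)\ge c(s/t)^{2-\kappa}.$$

**(P2)** For each $k\ge1$ there is $c>0$ with the following property. If $t\ge1$ and $|\lambda/\lambda_c-1|\le c\,\omega(t)$, then each of the occupied and vacant sets crosses a $kt\times t$ rectangle the long way with probability at least $c$.

**(P3)** For each $k\ge1$ and $\beta>0$ there is $C$ with the following property for all large $t$. The occupied crossing in (P2) has probability at least $1-\beta$ if $\lambda\ge\lambda_c(1+C\omega(t))$. The vacant crossing has probability at least $1-\beta$ if $\lambda\le\lambda_c(1-C\omega(t))$.

The first part of (P1) is [17, Theorem 1.3], and the case $\lambda=\lambda_c$ of (P2) is [18, Theorem 1.1]. The rest is Kesten's scaling theory [14] for discs. It is given by Manolescu and Santoro [19, Section 2], who describe the changes needed in the lattice proof. Gluing rectangles extends (P2) and (P3) from one aspect ratio to all, and to circuits in annuli.

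**Definition 2.** Let $L_N$ be the least positive integer $t$ with $t^3\alpha(t)\ge\sqrt N$, and let $r_N=L_N/\sqrt N$.

From (P1) and the definition,
$$c\,(s/t)^2\le\frac{\omega(t)}{\omega(s)}\le C\,(s/t)^{\kappa}\quad(1\le s\le t),\qquad \omega(L_N)\asymp r_N. \tag{1}$$
Changing $\lambda$ by a factor $1+\delta$ changes the law of the process in a box of side $t$ by $O(\delta t)$ in total variation. So (P2) and (P3) force $\omega(t)\ge c/t$. Together with (1), this gives
$$cN^{1/4}\le L_N\le CN^{1/(2+2\kappa)}. \tag{2}$$

### C. Convergence rates

**Theorem 1 (Upper bound).** For every $\varepsilon>0$ there is $C=C(\varepsilon,p,K)$ such that, for all $(f_0,f_1)\in\mathcal F(K)$,
$$|b_N|\le \frac{C N^{\varepsilon}}{\sqrt N\,L_N}.$$

**Theorem 2 (Lower bound).** Let $(f_0,f_1)\in\mathcal F(K)$ with $f$ non-constant. Suppose that $h=\psi\circ f$ for a $C^1$ function $\psi$ with $\psi'>0$ on the range of $f$. Then there is $c>0$ such that, for all large $N$,
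$$b_N\ge\frac{c}{\sqrt N\,L_N}.$$
If instead $\psi'<0$, the same bound holds for $-b_N$.

**Corollary 1 (Worst-case bias).** For every $p\in(0,1)$ and $K>1$,
$$\sup_{\mathcal F(K)}|b_N|=\frac{N^{-1/2+o(1)}}{L_N}.$$
This lies between $N^{-1+c}$ and $N^{-3/4+o(1)}$ for some $c>0$. Moreover, $\alpha(t)=t^{-\xi+o(1)}$ if and only if the supremum equals $N^{-\theta+o(1)}$ with
$$\theta=\frac12+\frac1{2(3-\xi)}.$$

The value $\xi=5/4$ is a theorem on the triangular lattice [20] and a conjecture for discs. It gives $L_N=N^{2/7+o(1)}$ and $\theta=11/14$. None of our proofs assumes it, or assumes that $\xi$ exists.

### D. Proof sketch of Theorems 1 and 2

Up to logarithmic terms, $Nb_N$ is the mean of $\sum_x(\deg x-2)h(x)$. It suffices to understand the total excess degree of a region $U$.

Insert a point in $U$, away from the boundary of $U$. The new point causes some tree edges to be deleted. The excess degree of $U$ grows by exactly the number of their endpoints that lie outside $U$. In particular, it is monotone under such insertions.

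Measure length in units of the spacing $N^{-1/2}$. At distance $v$ from the boundary of $U$, the density differs from its mirror image by about $v/\sqrt N$. A point inserted there deletes an edge across the boundary with probability at most about $\alpha(v)$. The boundary has length of order $\sqrt N$, so distances up to $L_N$ contribute
$$\int_1^{L_N}v\,\alpha(v)\,dv\asymp\frac{\sqrt N}{L_N}.$$
Longer distances contribute no more, because the tree has few disjoint long branches. This gives Theorem 1.

For Theorem 2 we take $U$ to be a superlevel set of $f$. Compared with a homogeneous process, the sample has extra points inside $U$ and missing points outside, and both changes push in the same direction. In each box of side about $L_N$ on the boundary, the extra points delete an edge outside $U$ with probability bounded below.

## III. Examples and Consequences

**Linear densities.** Let $f_0=1$ and $f_1=1+a(x_1-\frac12)$ with $a>0$ small. Then $h=\psi\circ f$ with $\psi(t)=p(t-p)/t^2$, and $\psi'(t)=p(2p-t)/t^3$. Theorem 2 applies whenever $p\ne\frac12$. The bias has the sign of $2p-1$, so the estimated upper bound on the Bayes error can be biased in either direction.

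**Equal priors.** For $p=\frac12$, put $u=x_1-\frac12$ and take $f=1+a(\frac1{12}-u^2)$ and $\pi=\frac12+au$. Then $h=\frac14-a^2u^2$ is an increasing affine function of $f$, and Theorem 2 again applies.

**No expansion in powers of the spacing.** In both examples the densities are polynomials, and $N^{-1+c}\le|b_N|\le N^{-3/4+o(1)}$ for large $N$. Hence $b_N$ has no expansion of the form $c_1N^{-1/2}+c_2N^{-1}+\cdots$. The expansions behind ensemble bias correction [6] do not hold for the MST.

**Batches.** For a single planar tree the bias is $o(N^{-1/2})$, so the mean squared error is $O(1/N)$. The bias becomes decisive when one averages the estimates from $N/k$ disjoint batches of size $k$. The variance is still $O(1/N)$, but the bias is $b_k$. A worst-case mean squared error of $O(1/N)$ requires $kL_k^2\ge cN$, and it is achieved when $kL_k^2\ge N^{1+\varepsilon}$. Batches of size $\sqrt N$, which a bias of order $1/k$ would allow, are too small. If $\xi=5/4$, the threshold is $k=N^{7/11+o(1)}$.

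## IV. Conclusion

For smooth planar densities, the worst-case bias of the FR estimator is determined, up to a factor $N^{o(1)}$, by the four-arm probability of critical disc percolation. Smoothness beyond three derivatives does not improve it.

Three questions remain. The first is to remove the factor $N^{\varepsilon}$ from Theorem 1. The second is the numerical value of the exponent, which by Corollary 1 is the same problem as computing $\xi$. The third is the rate for $d\ge3$, where the insertion identity still holds but the percolation estimates are not available.

## Appendix A. Reduction to Degrees

Let $\ell=(\log N)/\sqrt N$. By (2), $\ell\ll r_N\ll1$. *With high probability* means with probability $1-O(N^{-k})$ for every $k$. All our functionals are bounded by a multiple of the number of points, so the complements of such events contribute $o(1)$ to expectations.

Let $T(\mathcal Z)$ be the MST of a finite set $\mathcal Z$ with distinct distances. We use the following standard facts.

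**(T1)** An edge belongs to $T(\mathcal Z)$ exactly when no path of shorter edges joins its endpoints. Hence each component of the graph of edges shorter than $t$ is spanned by a subtree of $T(\mathcal Z)$.

**(T2)** Degrees are at most $6$, and tree edges do not cross. The open disc with a tree edge as diameter contains no point of $\mathcal Z$. Hence, if a point $w$ on a tree edge is within distance $\rho$ of $\mathcal Z$, it is within distance $\rho$ of an endpoint of that edge.

**(T3)** If $\mathcal Z\subset\mathcal Z'$, then every edge of $T(\mathcal Z')$ between points of $\mathcal Z$ belongs to $T(\mathcal Z)$. We call the other edges of $T(\mathcal Z)$ *lost*.

Call $\mathcal Z\subset Q$ *regular* if every disc of radius $\ell/10$ centered in $Q$ meets $\mathcal Z$, and every disc of radius $\ell$ contains at most $C\log^2N$ of its points. By (T2), all tree edges of a regular set are shorter than $\ell$. All the random sets below are regular with high probability, by Chernoff's bound.

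We sometimes replace a sample of size $N$ by a Poisson process with the same intensity. Suppose an event is determined by the points in a region of probability mass $\mu\le\frac12$. Its probability for the sample is then at most $C$ times its Poisson probability. Indeed, when the region contains $j$ points, the likelihood ratio is
$$P\big(\mathrm{Po}(N(1-\mu))=N-j\big)\big/P\big(\mathrm{Po}(N)=N\big)\le C.$$

For a function $g$ and a set $U\subset Q$, define
$$\Phi(g)=\sum_{x\in\mathcal Z}(\deg x-2)\,g(x),\qquad \Psi_U=\Phi(\mathbf 1_U).$$
Note that $\Phi(1)=-2$.

**Lemma 1.** We have $Nb_N=\mathbb E\,\Phi(h)+O(\log^2N)$. Also $\operatorname{Var}\mathfrak R_N=O(N)$ and $\mathbb E\widehat D_N-D_p=-b_N/(2pq)+O(1/N)$.

*Proof.* Given the positions, an edge $xy$ joins different labels with probability
$$h(x)+h(y)+(\pi(x)-\pi(y))^2.$$
Summed over the edges, the first two terms give $\Phi(h)+2\sum_ih(X_i)$, and $\mathbb E h(X_1)=pqA_p$. The last term contributes $O(N\ell^2)$.

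By (T2) and (T3), inserting a point adds at most six edges and removes at most five. The Efron–Stein inequality gives the variance bound, as in [4].

Finally, expand $N^2/(2mn)$ to second order about $m/N=p$. The linear term contributes a multiple of $\operatorname{Cov}(\mathfrak R_N/N,m/N)=O(1/N)$, and the remainder contributes $O(1/N)$. ∎

**Lemma 2 (Insertion).** If a finite set $\mathcal Y\subset U$ is added to $\mathcal Z$, then
$$\Psi_U(\mathcal Z\cup\mathcal Y)-\Psi_U(\mathcal Z)=\sum_{x\in\mathcal Z\setminus U}\big(\deg_{\mathcal Z}x-\deg_{\mathcal Z\cup\mathcal Y}x\big). \tag{3}$$
If $\mathcal Z\cup\mathcal Y$ is regular and $\operatorname{dist}(\mathcal Y,Q\setminus U)\ge\ell$, this is the number of endpoints outside $U$ of lost edges, counted with multiplicity. For $\mathcal Y\subset Q\setminus U$, the same statements hold with the two sides exchanged and the sign reversed. Inserting a single point changes $\Psi_U$ by at most $10$.

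*Proof.* Identity (3) follows from $\Psi_U=-2-\Psi_{Q\setminus U}$. By (T3), every new edge has an endpoint in $\mathcal Y$. Under the distance condition, no new edge reaches $Q\setminus U$. The last claim follows from the edge counts in the proof of Lemma 1. ∎

## Appendix B. Crossings and Localization

Let $g:Q\to[1/K,K]$ be measurable. In this appendix $\mathcal Z$ is either a Poisson process of intensity $Ng$ or, if $g$ is a density, a sample of size $N$ from $g$.

Fix a small constant $c_0=c_0(K)$. A dyadic number $r_*\in[4\ell,c_0]$ is *admissible* if $g$ varies by at most $c_0\,\omega(r_*\sqrt N)$ on every set of diameter at most $4r_*$. For dyadic $r$, the *$r$-squares* are the squares of the grid of mesh $r$ in $Q$.

**Lemma 3 (Few long branches).** Let $r_*$ be admissible. With high probability, the following holds for every dyadic $r\in[\ell,r_*]$. In any family of vertex-disjoint subtrees of $T(\mathcal Z)$, each of diameter greater than $5r$, at most $M=C\log^4N$ members meet any given $r$-square.

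*Proof.* A subtree of this kind that meets an $r$-square leaves the surrounding $3\times3$ block. It therefore contains an arc that crosses, the short way, one of four rectangles in $Q$ of size $r\times3r$ or $r\times2r$. Fix such a rectangle and a point $z$ in it. Center discs of radius $\rho=(\lambda_c/Ng(z))^{1/2}$ at the points of $\mathcal Z$. Divide the rectangle lengthwise into three equal strips, and shrink each by $10\rho$ on all sides.

*Step 1: crossings with few gaps.* Let $\mathsf X$ be the occupied set or the vacant set, and let $D=\lceil\log^2N\rceil$. We claim that, with high probability, a given strip is crossed the long way by a curve made of at most $D$ arcs in $\mathsf X$ and $D$ segments of length at most $3\rho$.

We may take $\mathcal Z$ to be Poisson. By admissibility, (1), (P2) and monotonicity, $\mathsf X$ crosses the strip the long way with probability at least $c$.

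Let $W_0$ be one short side of the strip. Working inside the strip, let $W_{j+1}$ be the union of the open $3\rho$-neighborhood of $W_j$ and the components of $\mathsf X$ that meet this neighborhood. The closed $\rho$-neighborhood of $W_j$ is a stopping set. By the strong Markov property [21], resampling the points inside it produces a copy of the process that is independent of $W_0,\dots,W_j$.

With probability at least $c$, this copy has a long crossing in $\mathsf X$. The two configurations have the same $\mathsf X$ at distances greater than $2\rho$ from $W_j$. Consider the part of the crossing after its last visit to the closed $\frac52\rho$-neighborhood of $W_j$. It lies in the original $\mathsf X$, and hence in $W_{j+1}$.

So each step reaches the opposite side with conditional probability at least $c$. This proves the claim.

*Step 2: counting.* Take such curves $\zeta_1,\zeta_2,\zeta_3$ in the three strips, in order, with $\zeta_1,\zeta_3$ occupied and $\zeta_2$ vacant. Extend them by short segments to the ends of the rectangle. By regularity, at most $CD\log^2N$ of the subtrees meet one of the segments. Discard these.

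The crossing arc of each remaining subtree meets $\zeta_1$ and $\zeta_3$ at occupied points $w,w'$. By (T2), the edges through these points have endpoints $u,u'$ with $|u-w|\le\rho$ and $|u'-w'|\le\rho$. Label the subtree by the occupied components containing $w$ and $w'$. There are at most $D^2$ labels.

Suppose a second subtree, with vertices $v,v'$ in place of $u,u'$, has the same label. By (T1), the tree paths $[u,v]$ and $[u',v']$ have edges of length at most $2\rho$. The path $[u,u']$ is contained in $[u,v]\cup[v,v']\cup[v',u']$. It shares no edge with $[v,v']$, which lies in the second subtree. So $[u,u']$ is occupied, and therefore so is the arc from $w$ to $w'$.

That arc meets $\zeta_2$ at a vacant point, which is a contradiction. Hence at most $D^2$ subtrees remain. A union bound over the rectangles completes the proof. ∎

We now write $\Psi_U$ as a sum of local terms. Build the tree by adding its edges in order of length. Each edge $e$ merges two clusters, and we say that the cluster of smaller diameter *loses*. Between two singletons, we decide by independent uniform marks on the points. Let $d_e$ be the diameter of the loser.

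A singleton is its own root, and a merged cluster inherits the root of the winner. Let $c_e$ be the root of the loser, and let $c_*$ be the final root. The map $e\mapsto c_e$ is a bijection from the edges onto $\mathcal Z\setminus\{c_*\}$.

Associate with $e=xy$ the two *arrows* $(c_e,x)$ and $(c_e,y)$. Then
$$\Psi_U=\sum_{\text{arrows }(z,z')}\big(\mathbf 1_U(z')-\mathbf 1_U(z)\big)-2\cdot\mathbf 1_U(c_*). \tag{4}$$

Let $r_0\in[\ell,2\ell)$ be dyadic. For dyadic $r\in[r_0,r_*)$, say that $e$ and its arrows have *scale $r$* if $|e|\le\ell$ and $5r<d_e\le10r$. The lower limit on $d_e$ is dropped when $r=r_0$.

An arrow of scale $r$ has length at most $11r$. To recognize it, one explores the loser completely, and the winner only until its diameter is seen to be larger. So the arrows of scale $r$ with tail $z$ are determined by the marked points in the disc $B(z,30r)$, by a rule that commutes with isometries.

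Given deterministic sets $\Sigma_r$ of pairs of points, let $\Psi_U^\Sigma$ be the part of the sum in (4) that comes from arrows of scale $r$ lying in $\Sigma_r$, summed over $r$.

**Lemma 4 (Localization).** Let $\varphi$ be Lipschitz on $Q$, and let $U_s=\{\varphi>s\}$ for $s$ in a bounded interval. The function $g$ and the sets $\Sigma_r$ may depend on $s$, but let $r_*$ be admissible for every $s$. Suppose that $\Sigma_r$ contains every pair $(z,z')$ that has exactly one point in $U_s$ and satisfies $|z-z'|\le11r$ and $\operatorname{dist}(z,\partial Q)\ge300r$. Then
$$\int\mathbb E\,\big|\Psi_{U_s}-\Psi^\Sigma_{U_s}\big|\,ds\le \frac{C\log^5N}{r_*}.$$

*Proof.* Assume regularity and the conclusion of Lemma 3.

We first make an observation. Let $E$ be a nonempty set of tree edges with $d_e>a$. Then every component of $T\setminus E$ has diameter greater than $a$. To see this, take the shortest edge $e\in E$ incident to the component, and let $x$ be its endpoint there. The cluster of $x$ just before $e$ is added uses only shorter edges, so it stays inside the component. Its diameter is at least $d_e$.

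*Edges of scale $r$.* Let $E$ be the set of edges of scale $r>r_0$ whose roots $c_e$ lie in a given $r$-square. If $E$ is nonempty, the $|E|+1$ components of $T\setminus E$ have diameter greater than $5r$ and come within $11r$ of the square. Lemma 3 gives $|E|\le CM$. For $r=r_0$, the same bound follows from regularity.

An arrow of scale $r$ that is outside $\Sigma_r$ and contributes to (4) has its tail within $300r$ of $\partial Q$ and within $11r$ of $\{\varphi=s\}$. There are $O(1/r)$ squares that close to $\partial Q$. Each is that close to $\{\varphi=s\}$ only for $s$ in an interval of length $O(r)$. So each scale contributes $O(M)$ to the integral, and there are $O(\log N)$ scales.

*The remaining edges.* These form the set $E=\{e:d_e>5r_*\}$, which we may assume to be nonempty. If $e\notin E$, the loser at $e$ contains no edge of $E$. So $c_e$ lies in the same component of $T\setminus E$ as $e$.

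Each component has one more vertex than it has edges. It therefore contains exactly one point of $\{c_e:e\in E\}\cup\{c_*\}$. Choose a base component, and assign to each other component the edge of $E$ that leads from it towards the base.

We can now regroup the terms of (4) that come from $E$ and $c_*$ by component. Each component contributes at most $2$ in absolute value. Apart from the base, it contributes zero unless it comes within $\ell$ of $\{\varphi=s\}$.

By the observation and Lemma 3, at most $M$ components meet any $r_*$-square. There are $r_*^{-2}$ such squares, and each is relevant only for $s$ in an interval of length $O(r_*)$. The contribution to the integral is $O(M/r_*)$. ∎

## Appendix C. The Range of an Insertion

For $0<\delta\le\frac12$, couple Poisson processes $\mathcal P_-\subset\mathcal P_c\subset\mathcal P_+$ with intensities $\lambda_c(1-\delta)$, $\lambda_c$ and $\lambda_c(1+\delta)$. Define graphs $G_-\subset G_c\subset G_+$ on the vertex set $\mathcal P_+$. They join two points of the corresponding process when their distance is at most $2-\delta$, $2$ and $2+\delta$, respectively. Call the edges of $G_+\setminus G_-$ *unstable*.

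A vertex in a square annulus is a *rim vertex* if it lies within sup-distance $3$ of the inner or outer boundary. A component *crosses* the annulus if it contains rim vertices of both kinds.

Let $\mathcal A_z(s,t)$ be the event that some graph $H$ with $G_-\subset H\subset G_+$, restricted to $z+(\Lambda_t\setminus\Lambda_s)$, has two crossing components. Let $a(s,t)$ be its probability. The event depends only on the points in the annulus. It implies the corresponding event for any concentric sub-annulus of width at least $7$.

**Lemma 5 (Stability).** For each $\varepsilon>0$ there are $c_\varepsilon,C_\varepsilon>0$ such that, if $\delta\le c_\varepsilon t^{-\varepsilon}\omega(t)$, then $a(s,t)\le C_\varepsilon t^\varepsilon\alpha(s,t)$ for $1\le s\le t$.

*Proof.* We first show that, for $s,k\ge100$,
$$a(s,ks)\le\alpha\big(3s,(k-2)s\big)+Ck^2s^2\,\delta\,a(10,s/2). \tag{5}$$
Let $\mathbb A=\Lambda_{ks}\setminus\Lambda_s$ and $\mathbb A'=\Lambda_{(k-1)s}\setminus\Lambda_{2s}$. Consider the points $z\in\mathbb Z^2$ whose cell $z+\Lambda_{1/2}$ meets $\mathbb A'$. Call $z$ *bad* if an unstable edge has an endpoint in this cell and $\mathcal A_z(10,s/2)$ occurs. These two events are independent, and the first has probability $O(\delta)$. So the last term of (5) bounds the probability that a bad point exists.

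Suppose there is none, and let $H$ witness $\mathcal A_0(s,ks)$. Switch the unstable edges inside $\mathbb A'$ one at a time, until $H$ agrees with $G_c$ there.

No switch changes which rim vertices of $\mathbb A$ are connected within $\mathbb A$. Otherwise, with the switched edge absent, its endpoints would lie in two different components that both contain rim vertices. The nearest lattice point would then be bad.

Hence $G_c$, restricted to $\mathbb A'$, has two crossing components. The critical occupied set in $\Lambda_{(k-2)s}\setminus\Lambda_{3s}$ then has two crossing components. By planar duality they are separated by two vacant crossings. This proves (5).

Put $\alpha_j=\alpha(k^j)$. For $s=k^j$, (P1) bounds the first term of (5) by $C_1\alpha_{j+1}/\alpha_j$, with $C_1$ independent of $k$. Fix $k$ with $k^\varepsilon\ge C_1+1$. We show by induction that
$$a(k^j,k^{j+1})\le k^\varepsilon\alpha_{j+1}/\alpha_j\qquad(j\ge1,\ k^j\le t). \tag{6}$$

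Assume (6) for smaller indices. Multiplying over disjoint annuli gives $a(10,k^j/2)\le C_kk^{\varepsilon j}\alpha_j$. For $j\le2$ this holds trivially. By (1), the last term of (5) is then at most
$$C_k'\,\delta\,k^{\varepsilon j}/\omega(k^j)\le C_k''c_\varepsilon .$$
For small $c_\varepsilon$ this is below $\alpha_{j+1}/\alpha_j$, which is at least $ck^{-2}$. This proves (6).

To finish, multiply (6) over the annuli contained in $\Lambda_t\setminus\Lambda_s$ and use (P1). ∎

**Lemma 6.** Let $\mathcal Z$ be a sample of size $N-1$ from a density $g:Q\to[1/K,K]$. Suppose that $u\le r_N$, that $B(y,u)\subset Q$, and that $|g-g(y)|\le C_2u$ on $B(y,u)$. Then, for every $\varepsilon>0$, the probability that inserting $y$ changes the degree of a point at distance at least $u$ from $y$ is at most
$$C(\varepsilon,K,C_2)\,N^{\varepsilon}\,\alpha(1\vee u\sqrt N).$$

*Proof.* We prove the bound with $N^{6\varepsilon}$, which suffices. Since $\alpha(v)\ge cv^{-2}$, we may assume that $u\sqrt N\ge N^{3\varepsilon}$.

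If $\mathcal Z$ is regular, such a change of degree requires a lost edge $e$ with an endpoint at distance at least $u$ from $y$. Put $t=|e|\le\ell$. By (T1), the endpoints of $e$ are joined by shorter edges in $\mathcal Z\cup\{y\}$, but not in $\mathcal Z$.

Consider the graph of edges shorter than $t$ on $\mathcal Z\cap(y+\Lambda_{u/2})$. It has two components that each meet $y+\Lambda_\ell$ and leave $y+\Lambda_{u/3}$. The existence of such a $t\le\ell$ is a local event, so we may take $\mathcal Z$ to be Poisson.

Move $y$ to the origin, and rescale so that the intensity there is $\lambda_c$. Then $u/3$ becomes $v\asymp u\sqrt N\le L_N$, and $\ell$ becomes $O(\log N)$. By (1), the intensity in the box is within a factor $1\pm C\omega(v)$ of $\lambda_c$. Put
$$v_1=vN^{-\varepsilon},\qquad v_2=vN^{-2\varepsilon},\qquad \delta=C_3\,\omega(v_1),$$
where $C_3$ is large.

Between $\Lambda_{v_1}$ and $\Lambda_v$ there are at least $c\varepsilon\log N$ well separated annuli of aspect ratio two. By scaling and (P3), each contains an occupied circuit for discs of diameter $2+\delta$ with probability at least $1-\beta$. Here $\beta$ is as small as we like when $C_3$ is large. The same holds for vacant circuits and discs of diameter $2-\delta$.

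By independence, circuits of both kinds exist with probability $1-O(N^{-10})$. The occupied circuit would merge the two components if $t>2+\delta$. The vacant circuit would block them if $t\le2-\delta$.

So we may assume that $2-\delta<t\le2+\delta$. Couple the process so that it lies between $\mathcal P_-$ and $\mathcal P_+$. Our graph then lies between $G_-$ and $G_+$, and $\mathcal A_0(C\log N,v_2)$ occurs.

By (1), $\delta\le CN^{-\kappa\varepsilon}\omega(v_2)$. So Lemma 5 applies, with exponent $\kappa\varepsilon/2$ in place of $\varepsilon$, for large $N$. By (P1), the probability is at most
$$CN^{\varepsilon}\alpha(C\log N,v_2)\le CN^{5\varepsilon}(\log N)^2\alpha(v).$$
The exceptional probability $O(N^{-10})$ is of smaller order than $\alpha(v)$. ∎

## Appendix D. Proof of Theorem 1

Fix a unit vector $\nu$, and let $U_s=\{x\in Q:\nu\cdot x>s\}$ for $|s|\le2$. We show that, uniformly in $\nu$,
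$$\int_{-2}^2\big|\mathbb E\Psi_{U_s}\big|\,ds\le \frac{CN^\varepsilon}{r_N}. \tag{7}$$

For a given $s$, let $\sigma$ be the reflection in the line $\{\nu\cdot x=s\}$. Let $\bar y$ be the projection of $y$ on this line, and put $u(y)=|y-\bar y|$. Define
$$\Omega=\Big\{y:\ \bar y\in Q,\ u(y)\le\tfrac14\min\big(r_N,\operatorname{dist}(\bar y,\partial Q)\big)\Big\}.$$
This set is contained in $Q$ and is invariant under $\sigma$. Let $\hat f=(f+f\circ\sigma)/2$ on $\Omega$, and $\hat f=f$ elsewhere. Then $\hat f$ is a density, and $|f-\hat f|\le Cu\mathbf 1_\Omega$.

*The symmetrized density.* Choose a dyadic $r_*\asymp r_N$ with $r_*\le r_N/300$. On sets of diameter $4r_*$, the function $\hat f$ varies by at most $Cr_N$. By (1),
$$\omega(r_*\sqrt N)\ge c\,(r_N/r_*)^\kappa\, r_N.$$
So $r_*$ is admissible if $r_*/r_N$ is small enough.

Let $\Sigma_r$ consist of the pairs $(z,z')$ with $B(z,30r)\subset\Omega$. To check the hypothesis of Lemma 4, let $z$ be within $11r$ of the line and at least $300r$ from $\partial Q$. Every $y\in B(z,30r)$ then has $u(y)\le41r$ and $\operatorname{dist}(\bar y,\partial Q)\ge259r$, so it lies in $\Omega$.

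Reflecting the sample points in $\Omega$ preserves the law of a sample from $\hat f$, and it changes the sign of $\Psi^\Sigma_{U_s}$. Hence $\mathbb E_{\hat f}\Psi_{U_s}^\Sigma=0$. Lemma 4 gives
$$\int_{-2}^2\big|\mathbb E_{\hat f}\Psi_{U_s}\big|\,ds\le \frac{C\log^5N}{r_N}. \tag{8}$$

*Interpolation.* Let $g_\tau=\hat f+\tau(f-\hat f)$, and let $\mathcal Z_\tau$ be a sample of size $N-1$ from $g_\tau$. Differentiate the product density in $\tau$. Since $\int(f-\hat f)=0$, we obtain
$$\mathbb E_f\Psi_{U_s}-\mathbb E_{\hat f}\Psi_{U_s}=N\int_0^1\!\!\int_\Omega(f-\hat f)(y)\,\mathbb E\big[\Psi_{U_s}(\mathcal Z_\tau\cup\{y\})-\Psi_{U_s}(\mathcal Z_\tau)\big]\,dy\,d\tau .$$
By Lemma 2, the bracket is at most $10$ in absolute value. It vanishes unless some degree changes on the other side of the line, which is at distance at least $u(y)$ from $y$.

For $y\in\Omega$, the disc $B(y,u(y))$ lies in $Q$, and $g_\tau$ varies by $O(u(y))$ on it. Lemma 6 therefore bounds the absolute value of the right side by
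$$CN^{1+\varepsilon}\int_0^{r_N}u\,\alpha(1\vee u\sqrt N)\,du\le CN^\varepsilon\Big(1+\int_1^{L_N}\frac{dv}{v\,\omega(v)}\Big)\le\frac{CN^\varepsilon}{r_N},$$
where the last step uses (1). Together with (8), this proves (7).

*Superposition.* Extend $h$ to a compactly supported function on the plane with bounded $C^3$ norm. Write $h(x)=\int e^{ik\cdot x}\tilde h(k)\,dk$. The Cauchy–Schwarz and Plancherel relations give $\int(1+|k|)|\tilde h(k)|\,dk\le C$. For $x\in Q$ and $\nu=k/|k|$,
$$e^{ik\cdot x}=e^{-2i|k|}+i|k|\int_{-2}^2e^{i|k|s}\,\mathbf 1_{U_s}(x)\,ds .$$
Since $\Phi$ is linear and $\Phi(1)=-2$, the bound (7) gives $|\mathbb E\Phi(h)|\le CN^\varepsilon/r_N$. Theorem 1 follows from Lemma 1, because $Nr_N=\sqrt N L_N$. ∎

## Appendix E. Proofs of Theorem 2 and Corollary 1

Let $U_s=\{f>s\}$, for $s$ in the range of $f$. Then
$$\Phi(h)=-2\psi(\min f)+\int\psi'(s)\,\Psi_{U_s}\,ds. \tag{9}$$
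We compare the sample with a homogeneous Poisson process $\mathcal P_s$ of intensity $Ns$ on $Q$.

*Step 1: the homogeneous process.* For $\mathcal P_s$, any small dyadic constant $r_*$ is admissible. Let $\Sigma_r$ consist of the pairs with both points at distance at least $30r$ from $\partial Q$. The arrows of scale $r$ in $\Sigma_r$ agree with those that the same local rule gives for a Poisson process on the whole plane.

The intensity measure of the latter arrows is invariant under translations and point reflections. It is therefore invariant under $(z,z')\mapsto(z',z)$, and so is $\Sigma_r$. Hence $\mathbb E\Psi^\Sigma_{U_s}(\mathcal P_s)=0$. Lemma 4 gives
$$\int\big|\mathbb E\Psi_{U_s}(\mathcal P_s)\big|\,ds\le C\log^5N. \tag{10}$$

*Step 2: a monotone coupling.* Take a Poisson process of unit intensity on $Q\times(0,\infty)$, with points $(x,v)$. Let
$$\mathcal P_s=\{x:v\le Ns\},\qquad\mathcal X=\{x:v\le\tau f(x)\},$$
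where $\tau$ is the $N$th smallest value of $v/f(x)$. Then $\mathcal X$ is a sample of size $N$ from $f$, and $|\tau-N|\le N\ell$ with high probability. All sets between $\mathcal X\cap\mathcal P_s$ and $\mathcal X\cup\mathcal P_s$ are regular with high probability.

Fix a large constant $C_4$. Split the symmetric difference of $\mathcal X$ and $\mathcal P_s$ into three parts:

- $\mathcal Y_+$, where $f(x)>s+C_4\ell$;
- $\mathcal Y_-$, where $f(x)<s-C_4\ell$;
- the remaining points, which form a set $\mathcal E_s$.

With high probability $\mathcal Y_+\subset\mathcal X$ and $\mathcal Y_-\subset\mathcal P_s$. Both sets lie at distance at least $\ell$ from $\{f=s\}$. The points of $\mathcal E_s$ satisfy $|f(x)-s|\le C_4\ell$ and $|v-Ns|\le CN\ell$, so
$$\int\mathbb E|\mathcal E_s|\,ds\le CN\ell^2=C\log^2N. \tag{11}$$

Pass from $\mathcal P_s$ to $\mathcal X$ by adding $\mathcal Y_+$, then removing $\mathcal Y_-$, and then correcting $\mathcal E_s$. By Lemma 2, with high probability,
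$$\Psi_{U_s}(\mathcal X)\ge\Psi_{U_s}(\mathcal P_s)+\Delta_s-10|\mathcal E_s|. \tag{12}$$
Here $\Delta_s\ge0$ is the number of edges of $T(\mathcal P_s)$ that have an endpoint outside $U_s$ and are lost when $\mathcal Y_+$ is added.

*Step 3: lost edges.* We show that $\mathbb E\Delta_s\ge c/r_N$ for all $s$ in some interval $I$.

Since $f$ is not constant, the implicit function theorem provides an interval $I$ and a constant $\gamma>0$ with the following property. For each $s\in I$, the set $\{f=s\}$ contains an arc of diameter at least $\gamma$, at distance at least $\gamma$ from $\partial Q$, on which $|\nabla f|\ge\gamma$.

Let $r=Jr_N$, where the constant $J\ge1$ is chosen below. Pick at least $c/r$ points on the arc at mutual distances at least $30r$. Around one of them, use coordinates whose first axis points along $\nabla f$. For large $N$ and $x\in\Lambda_{9r}$,
$$f(x)<s\ \text{ if }x_1\le-r,\qquad f(x)\ge s+\gamma r/4\ \text{ if }x_1\ge r/2. \tag{13}$$

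Center discs of radius $\rho=(\lambda_c/Ns)^{1/2}$ at the points of $\mathcal P_s$. This model is critical. By (P2) and independence, with probability at least an absolute constant $c_1>0$, there are

- an occupied circuit $\Gamma_1$ in $\Lambda_{3r}\setminus\Lambda_{2r}$,
- a vacant circuit in $\Lambda_{5r}\setminus\Lambda_{4r}$, and
- an occupied circuit $\Gamma_2$ in $\Lambda_{7r}\setminus\Lambda_{6r}$.

Let $T'$ be the MST of $\mathcal P_s\cap\Lambda_{8r}$. With high probability its edges are shorter than $\ell$. Let $u_i$ be the center of a disc that meets $\Gamma_i$. Let $e=xy$ be the longest edge on the path of $T'$ from $u_1$ to $u_2$, with $x$ on the side of $u_1$. The vacant circuit forces $|e|>2\rho$.

In the graph of edges shorter than $e$ on $\mathcal P_s\cap\Lambda_{8r}$, let $C_x$ and $C_y$ be the components of $x$ and $y$. They are distinct. Also, $C_x$ contains the centers of all discs meeting $\Gamma_1$, and $C_y$ contains the centers of all discs meeting $\Gamma_2$.

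By (T2), no edge of $T'$ within $C_x$ can meet $\Gamma_2$. So $C_x$ lies inside $\Gamma_2$. As $\ell<r$, it is also a component of the corresponding graph on all of $\mathcal P_s$. By (T1), $e\in T(\mathcal P_s)$.

In the same way, $C_y$ lies outside $\Gamma_1$, so $y$ is not in the interior of $\Lambda_{2r}$. The law of $\mathcal P_s\cap\Lambda_{8r}$ is invariant under quarter turns. Hence, with probability at least $c_1/4-o(1)$, there are such circuits for which $y_1\le-2r$. In that case $y\notin U_s$, by (13).

Now consider the points $(x,v)$ with $x\in\Lambda_{9r}$, $x_1\ge r/2$ and $v\le N(s+\gamma r/8)$. By (13) and $r\gg\ell$, with high probability they all belong to $\mathcal P_s\cup\mathcal Y_+$. They form a Poisson process whose intensity is $1+\gamma r/(8s)$ times the critical one.

By (1), $\omega(r/\rho)\le Cr_N$, with $C$ independent of $J$. So, for large $J$, (P3) shows that the discs around these points cross $[r,8r]\times[-r/2,r/2]$ from left to right with probability at least $1-c_1/8$.

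This crossing meets both $\Gamma_1$ and $\Gamma_2$. It connects $C_x$ to $C_y$ by edges of length at most $2\rho<|e|$, so $e$ is lost. Each of the chosen points therefore contributes to $\Delta_s$ with probability at least $c_1/8-o(1)$. Their boxes are disjoint, and so $\mathbb E\Delta_s\ge c/r_N$.

*Conclusion.* If $\psi'>0$, then (9)–(12) give
$$\mathbb E\Phi(h)\ge c/r_N-C\log^5N.$$
By (2), $1/r_N$ grows at least as fast as a positive power of $N$. Theorem 2 now follows from Lemma 1. If $\psi'<0$, apply the same argument to $-h$. ∎

*Proof of Corollary 1.* For small $a$, the examples of Section III belong to $\mathcal F(K)$, and together they cover every $p$. Theorems 1 and 2 give the first claim, and (2) gives the second.

By (1), the function $t^3\alpha(t)=t/\omega(t)$ grows between two positive powers of $t$, uniformly over scales. Up to constants, $L_N$ is its inverse evaluated at $\sqrt N$. Hence $\alpha(t)=t^{-\xi+o(1)}$ if and only if $L_N=N^{1/(2(3-\xi))+o(1)}$. This is the last claim. ∎
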